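# The Key-Communication Function of Gaussian Sources with Six Receivers and Two Eavesdroppers Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender observes a memoryless Gaussian vector source and uses one rate-limited public message to share a key with six receivers. The key must be secret from each of two non-colluding eavesdroppers. We prove that no algorithm, given the communication rate and a rational covariance matrix of arbitrary finite dimension, approximates the largest key rate within any fixed additive constant. This holds even for sources whose key capacity under unlimited communication has a closed form. The underlying result is that the multi-letter constant in a Gaussian Brascamp–Lieb type inequality becomes uncomputable once a single eavesdropper term is added. The proof encodes a nonlocal game in the Hessian of mutual information. An entropy power inequality for nearly independent vectors then reduces the number of terminals to a constant.

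## I. Introduction

With one receiver and one eavesdropper, the tradeoff between key rate and one-way communication rate has a single-letter description [2]. For Gaussian vectors it is a finite-dimensional matrix optimization [3]. Liu, Cuff and Verdú [1] proved that rate splitting is optimal for product sources, and obtained water-filling formulas for product Gaussian sources and stationary Gaussian processes.

Their paper closes with two observations on the limits of this approach. Rate splitting can fail when there are several receivers. Also, the smallest ratio $I(U;Y)/I(U;X)$ does not tensorize, although the largest does. The first effect alone does not obstruct a solution: if the eavesdropper sees only the public message, then any number of receivers admits a single-letter formula [4], with Gaussian optimizers for Gaussian sources [5]. The second effect matters when an eavesdropper has side information, since the sender then wants $I(U;Z)$ to be small.

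We show that, when both effects are present, there need be no computable formula. Let $R(r)$ be the largest key rate at communication rate $r$. From a Turing machine we construct a Gaussian source with six receivers and two eavesdroppers, and numbers $r,\theta$, such that

$$
R(r)\le\theta\ \text{ if the machine never halts},\qquad R(r)\ge\theta+1\ \text{ if it halts}.
$$

The dimension of the source depends on the machine, but the number of terminals does not. Moreover, $R(\infty)$ is given explicitly by log-determinants for these sources. The difficulty thus comes from the limit on communication.

Several receivers and eavesdroppers can also model uncertainty about the source. For finite alphabets such compound sources have a multi-letter capacity formula [6]. Gaussian channel counterparts have been solved under degradedness assumptions [7], [8].

Undecidability is known for network coding and conditional information inequalities [9], and recently for unconditional linear information inequalities [10], [11]. The closest work we know of is the preprint [12] on the uncomputability of Gaussian network capacity. It also draws on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [13], so we claim no priority for bringing that theorem to a classical Gaussian problem. Our contribution is a reduction to rate-limited key generation with a small, fixed number of terminals. It requires inequalities whose violations are attained by Gaussian vectors, with a margin proportional to the blocklength. We construct these directly.

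We use several ideas from elsewhere:

- Quantum correlations can be written as Gram matrices of positive semidefinite matrices [14], [15].
- The Hessian of mutual information in Gaussian noise is a quadratic function of the posterior covariance [16].
- The entropy power inequality is a limit of the sharp Young inequality [17].
- Gaussian extremal inequalities can be studied through the chain rule on two correlated copies, as in [18].

*Organization.* Section II describes the model and the facts we use, and Section III states the results. Section IV turns a game into an information inequality with many terms. Section V reduces the number of terms, and Section VI realizes the resulting expression as a key rate. Section VII lists some remaining questions. Two lemmas are proved in the appendices.

## II. Preliminaries

### A. Key Generation with Several Terminals: Basic Setup

Logarithms are natural, and $\|\cdot\|$ is the Frobenius norm. The source consists of i.i.d. copies of jointly Gaussian vectors $(X,Y_1,\dots,Y_6,Z_1,Z_2)$.

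From $X^n$ the sender produces, possibly at random, a key $K\in\mathcal K$ and a public message $W\in\mathcal W$. Receiver $i$ computes $\hat K_i$ from $(W,Y_i^n)$. The pair $(R,r)$ is achievable if some sequence of schemes satisfies

$$
\liminf\tfrac1n\log|\mathcal K|\ge R,\qquad \limsup\tfrac1n\log|\mathcal W|\le r,
$$

$$
\max_i\mathbb P[\hat K_i\ne K]\to0,\qquad \max_j\{\log|\mathcal K|-H(K|W,Z_j^n)\}\to0 .
$$

The key-communication function $R(r)$ is the supremum of the achievable $R$. We write $R(\infty)$ when $\mathcal W$ is unconstrained. Only the laws of the pairs $(X,Y_i)$ and $(X,Z_j)$ affect these quantities.

In all our constructions $X$ is standard Gaussian. An *auxiliary of length $n$* is a random variable $U$ with $I(U;X^n)<\infty$ that is conditionally independent of the other observations given $X^n$. It is *$\delta$-Gaussian* if it is jointly Gaussian with $X^n$ and $\operatorname{Cov}(X^n|U)\succeq\delta^2I$.

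**Fact 1.** If $U$ is a jointly Gaussian auxiliary of length $n$, then the pair $(R,r)$ given by

$$
nR=\min_iI(U;Y_i^n)-\max_jI(U;Z_j^n),\qquad nr=I(U;X^n)-\min_iI(U;Y_i^n)
$$

is achievable.

This is the likelihood encoder bound of [1, Sec. IV], applied to blocks of $n$ letters. The encoder depends only on $P_{UX^n}$ and the codebook. The proof bounds the codebook averages of the error probability and the leakage, so one codebook serves finitely many terminals. Gaussian information densities have exponential tails, which gives the required secrecy.

### B. Gaussian Observations

For $H\succeq0$, write $X_H:=H^{1/2}X+N$, where $N$ is fresh standard Gaussian noise. On a block of $n$ letters this channel acts letter by letter.

**Fact 2** (strong data processing; see [1, Sec. III-B]). Let $(S,\tilde S)$ consist of i.i.d. scalar Gaussian pairs with squared correlation $\gamma$. If $V-S-\tilde S$, then $I(V;\tilde S)\le\gamma I(V;S)$.

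**Fact 3** ([16]). Let $X=(X_1,\dots,X_d)$ be a bounded random vector with $X_v\in\mathbb R^n$. For $t\in(0,\infty)^d$ put

$$
O_t:=(\sqrt{t_v}X_v+N_v)_{v=1}^d,\qquad \phi(t):=I(X;O_t),\qquad C:=\operatorname{Cov}(X|O_t).
$$

If $C_{vv'}$ denote the $n\times n$ blocks of the random matrix $C$, then

$$
\partial_v\phi=\tfrac12\mathbb E\operatorname{tr}C_{vv},\qquad \partial_v\partial_{v'}\phi=-\tfrac12\mathbb E\|C_{vv'}\|^2 .
$$

**Fact 4** (geometric Brascamp–Lieb inequality, in entropy form [19], [20]). Suppose that unit vectors $u_j\in\mathbb R^2$ and weights $a_j>0$ satisfy $\sum_ja_ju_ju_j^\top=I$. If $(A,B)\in\mathbb R^m\times\mathbb R^m$ has finite second moment and finite differential entropy, then

$$
h(A,B)\le\sum_ja_j\,h(u_{j1}A+u_{j2}B).
$$

### C. Nonlocal Games

In a finite two-player game, the players receive random questions $x,y$ and return answers $a,b$. We take the two question sets to be disjoint. Call $(x,y,a,b)$ *losing* if $(x,y)$ has positive probability and the answers are rejected.

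**Fact 5** ($\mathrm{MIP}^*=\mathrm{RE}$ [13, Secs. 1.2 and 12]). From a Turing machine $\mathsf M$ one can compute a game with the following properties.

1. If $\mathsf M$ does not halt, every finite-dimensional entangled strategy loses with probability at least $1/2$.
2. If $\mathsf M$ halts, there are orthogonal projections $\Pi_{xa},\Pi_{yb}$ on some $\mathbb R^n$ such that $\sum_a\Pi_{xa}=\sum_b\Pi_{yb}=I$ for all $x,y$, and $\Pi_{xa}\Pi_{yb}=0$ for all losing tuples.

To obtain 2) in this form, take the perfect projective, consistent and commuting strategy of [13]. Consistency makes the support of the reduced state invariant under both players' projections, and makes $\Pi_{xa}\Pi_{yb}$ vanish on it for losing tuples. Restrict to that support and regard it as a real vector space.

## III. Main Results

### A. The Key-Communication Function

**Theorem 1.** From a Turing machine $\mathsf M$ and an integer $\Delta\ge1$, one can compute rationals $r>0$ and $\theta$, and a Gaussian source with six receivers, two eavesdroppers and a nonsingular rational covariance matrix, such that:

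1. If $\mathsf M$ does not halt, then $R(r)\le\theta$.
2. If $\mathsf M$ halts, then $R(r)\ge\theta+\Delta$. This rate is achieved through Fact 1 by a Gaussian auxiliary of some finite length.
3. In both cases, $R(\infty)=\min_iI(X;Y_i)-I(X;Z_2)$.

**Corollary 1.** Consider rational rates and rational Gaussian sources of arbitrary finite dimension, with six receivers and two eavesdroppers. No algorithm approximates $R(r)$ within a fixed additive constant. No algorithm lists upper bounds whose infimum is always $R(r)$.

*Proof.* An algorithm of the first kind would decide halting, by taking $\Delta$ larger than twice its error. One of the second kind would list a number below $\theta+1$ exactly when $\mathsf M$ does not halt. The non-halting machines would then be recursively enumerable. ∎

*Remark 1.* The corollary excludes any finite-letter formula that can be evaluated to arbitrary precision. It also excludes any effective hierarchy of outer bounds that converges to the capacity for all such sources.

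### B. Brascamp–Lieb Inequalities with an Eavesdropper

Let $Y_1,\dots,Y_6,Z$ be linear observations of a standard Gaussian vector $X$, with or without additive Gaussian noise. For an auxiliary of length $n$, define

$$
\Psi(U):=\frac1n\Big[\sum_{i=1}^6c_iI(U;Y_i^n)-I(U;X^n)-w\,I(U;Z^n)\Big].\tag{1}
$$

If $w=0$ and $c_i\ge0$, the supremum of (1) is a constant of Brascamp–Lieb type. It does not depend on $n$, and Gaussian auxiliaries suffice [5].

**Theorem 2.** From a Turing machine $\mathsf M$ one can compute such observations, with rational joint covariance and $Z$ a degraded version of $Y_1$, together with rationals $\theta_1$, $\delta\in(0,1)$, $c_i\in(0,1)$ and $w\in(0,c_1]$ satisfying $2<\sum_ic_i<3$, such that:

1. If $\mathsf M$ does not halt, then $\Psi(U)\le\theta_1$ for every auxiliary of every length.
2. If $\mathsf M$ halts, then $\Psi(U)\ge\theta_1+w$ for some $\delta$-Gaussian auxiliary.

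*Remark 2.* For each fixed length, the maximum of (1) over $\delta$-Gaussian auxiliaries is a computable optimization over a compact set of matrices. Hence the length needed in 2) has no computable bound. Even with Gaussian test channels, the sender must process many letters jointly.

## IV. From Games to Product Sources

The first step expresses a game in terms of the quantities that appear in Fact 3.

**Lemma 1.** From $\mathsf M$ one can compute $d$ and integers $\Omega_{vv'}$ such that the form

$$
q(C):=\sum_{v,v'=1}^d\Omega_{vv'}\|C_{vv'}\|^2,
$$

defined on matrices with $d\times d$ blocks of size $n\times n$, has the following properties.

1. If $\mathsf M$ does not halt, then $q(C)\ge0$ for every $n$ and every $C\succeq0$.
2. If $\mathsf M$ halts, then $q(C)=-n$ for some $n$ and some orthogonal projection $C$.

*Proof.* See Appendix A. ∎

Integrating $q$ over the signal-to-noise ratios gives an inequality for product sources that applies to arbitrary auxiliaries.

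**Lemma 2.** From $\mathsf M$ one can compute $d$, rationals $\theta_0$ and $\delta\in(0,1)$, and positive definite rational diagonal $d\times d$ matrices $G_1,H_1,\dots,G_L,H_L$ with the following property. For $X\sim\mathcal N(0,I_d)$ and an auxiliary of length $n$, put

$$
\Phi(U):=\frac1n\sum_{e=1}^L\big[I(U;X^n_{G_e})-I(U;X^n_{H_e})\big].
$$

If $\mathsf M$ does not halt, then $\Phi(U)\le\theta_0$ for every $U$. If $\mathsf M$ halts, then $\Phi(U)\ge\theta_0+2$ for some $\delta$-Gaussian $U$.

*Proof.* Let $\omega:=1+\sum|\Omega_{vv'}|$ and $\delta:=1/(70\omega)$. On $[0,1]^d$ define

$$
\kappa(t):=\prod_v30\,t_v^2(1-t_v)^2,\qquad p(t):=-2\delta^{-2}\sum_{v,v'}\Omega_{vv'}\,\partial_v\partial_{v'}\kappa(t).
$$

The function $\kappa$ is a probability density that vanishes on the boundary together with its gradient. Thus $p$ is a rational polynomial with integral zero. For a bounded input, Fact 3 and two integrations by parts give

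$$
\int p(t)\phi(t)\,dt=\delta^{-2}\int\kappa(t)\,\mathbb E\,q(C_t)\,dt,\tag{2}
$$

where $C_t$ is the posterior covariance at $t$. The same identity holds for Gaussian inputs, by differentiating a log-determinant.

Set $\phi_U(t):=I(X^n;X^n_{\operatorname{diag}t}\,|\,U)$.

*Suppose that $\mathsf M$ does not halt.* Then (2) is nonnegative for every bounded input. The inequality $\int p\phi\ge0$ extends to any input $\xi$ with finite second moment, as follows. Condition on the indicator of $E_k=\{|\xi|\le k\}$. This changes $\phi$ by at most $H(1_{E_k})$, and the event $E_k^c$ contributes at most $\frac12\mathbb E[|\xi|^21_{E_k^c}]$. Both bounds tend to zero, uniformly on the cube. Applying the inequality to each conditional law of $X^n$ given $U$, we get

$$
\int p\,\phi_U\ge0.\tag{3}
$$

*Suppose that $\mathsf M$ halts.* Take the projection $C$ from Lemma 1, and a Gaussian auxiliary with

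$$
\operatorname{Cov}(X^n|U)=\Sigma:=\delta(C+\delta I).
$$

It exists and is $\delta$-Gaussian, since $\delta^2I\preceq\Sigma\preceq2\delta I\prec I$. The posterior covariance is

$$
C_t=(\Sigma^{-1}+\operatorname{diag}t\otimes I_n)^{-1}.
$$

In operator norm it is within $4\delta^2$ of $\Sigma$, so $C_t/\delta$ is within $5\delta$ of $C$. Each block of $C_t/\delta-C$ therefore has Frobenius norm at most $5\delta\sqrt n$. Each block of $C$ has Frobenius norm at most $\sqrt n$. Hence $\delta^{-2}q(C_t)\le-n+35\delta\omega n=-n/2$, and

$$
\int p\,\phi_U\le-n/2.\tag{4}
$$

It remains to replace the integral by a finite sum. Raising $t_v$ by $\epsilon$ amounts to adding an independent observation of coordinate $v$ at signal-to-noise ratio $\epsilon$. This observation carries at most $n\epsilon/2$ nats. Thus, for every $U$,

$$
|\phi_U(t)-\phi_U(t')|\le\frac n2\sum_v|t_v-t'_v|.
$$

Divide the cube into subcubes of side $1/k$, where $k\ge4d\int|p|$. Move the signed mass of $p$ in each subcube to its upper corner. This changes $\int p\phi_U$ by at most $n/8$.

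The masses are rational and sum to zero. Multiply them by a common denominator $m\ge12$. List the corners of positive mass as $G_e$ and those of negative mass as $H_e$, with multiplicity. The two lists have equal length, and we append $I$ to both so that they are nonempty.

Since $I(U;X^n_{\operatorname{diag}t})=\frac n2\sum_v\log(1+t_v)-\phi_U(t)$, we obtain

$$
\Big|\Phi(U)-\theta'+\frac mn\int p\,\phi_U\Big|\le\frac m8,\qquad
\theta':=\frac12\sum_e\log\frac{\det(I+G_e)}{\det(I+H_e)} .
$$

Thus (3) gives $\Phi(U)\le\theta'+m/8$, whereas (4) gives $\Phi(U)\ge\theta'+3m/8$. Any rational $\theta_0$ between $\theta'+m/8$ and $\theta'+m/8+1$ has the required properties. ∎

## V. Reduction to Six Receivers and Proof of Theorem 2

The number $L$ in Lemma 2 depends on the machine. We would like to use $L$ copies of the source, with one receiver observing copy $e$ through $G_e$ and one eavesdropper observing it through $H_e$. The sender must then be deterred from treating the copies differently.

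The next lemma provides the means. Near-equality in a single entropy inequality forces two vectors to have nearly equal output entropies through every Gaussian channel, with a bound that scales linearly in the dimension.

**Lemma 3.** Let $(A,B)\in\mathbb R^m\times\mathbb R^m$ have finite second moment and finite differential entropy. The two vectors need not be independent. For $0<s<1$ put

$$
\mathcal E(A,B):=\Big(1-\frac s2\Big)\big[h(A)+h(B)\big]+s\,h\Big(\frac{A+B}{\sqrt2}\Big)-h(A,B).
$$

Then for every $m\times m$ matrix $H\succeq0$,

$$
|h(A_H)-h(B_H)|\le2s^{-3/2}\,\mathcal E(A,B)+3m\sqrt s .
$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Take the data of Lemma 2. Choose $s>0$ with $\sqrt s$ rational and $18L^3d\sqrt s\le1$, and set

$$
w:=\frac{s^{3/2}}{12L^2},\qquad\theta_1:=w(\theta_0+1).
$$

Let $X=(A,B)$, where $A=(A_1,\dots,A_L)$ and $B=(B_1,\dots,B_L)$ consist of independent $\mathcal N(0,I_d)$ blocks. Let $A':=(A_2,\dots,A_L,A_1)$ be the cyclic shift of $A$. The observations and weights are as follows.

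| $i$ | $Y_i$ | $c_i$ |
|---|---|---|
| 1 | $A$ | $1-s/2-w$ |
| 2 | $B$ | $1-s/2$ |
| 3 | $A+B$ | $s/2$ |
| 4 | $A'+B$ | $s/2$ |
| 5 | $A_1$ | $wL$ |
| 6 | $\big((A_e)_{G_e}\big)_{e=1}^L$ | $w$ |

The eavesdropper observes $Z:=\big((A_e)_{H_e}\big)_{e=1}^L$, which is a degraded version of $Y_1$. Rescaling the coordinates of $Y_6$ and $Z$ makes the covariance rational. We have $\sum_ic_i=2+wL$, and the stated bounds on the weights hold.

Fix an auxiliary $U$ of length $n$. We omit the superscript $n$ from now on. Define

$$
\begin{aligned}
\mathcal E_1&:=I(U;A,B)-(1-\tfrac s2)[I(U;A)+I(U;B)]-sI(U;A+B),\\
\mathcal E_2&:=I(U;A,B)-(1-\tfrac s2)[I(U;A)+I(U;B)]-sI(U;A'+B),\\
\mathcal T&:=I(U;A)-L\,I(U;A_1).
\end{aligned}
$$

The weights were chosen so that

$$
n\Psi(U)=w\big[I(U;Y_6)-I(U;Z)-\mathcal T\big]-\tfrac12(\mathcal E_1+\mathcal E_2).\tag{5}
$$

*The halting case.* Apply the Gaussian test channel of Lemma 2 independently to each of the $2L$ blocks. Given $U$, the blocks are independent Gaussian vectors with the same covariance. Hence $\mathcal E_1=\mathcal E_2=\mathcal T=0$, and (5) gives $\Psi(U)\ge w(\theta_0+2)=\theta_1+w$.

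*The non-halting case.* Since $I(U;X)<\infty$, almost every conditional law of $(A,B)$ given $U$ has finite relative entropy with respect to the standard Gaussian. It therefore satisfies the hypotheses of Lemma 3, with $m=Ldn$.

The functional $\mathcal E$ vanishes at the standard Gaussian law. Its averages over the conditional laws of $(A,B)$ and of $(A',B)$ are thus $\mathcal E_1$ and $\mathcal E_2$. Apply Lemma 3 to both pairs and use the triangle inequality. Since $A$ and $A'$ have the same unconditional law, for every $H\succeq0$ we obtain

$$
|I(U;A_H)-I(U;A'_H)|\le\varepsilon:=2s^{-3/2}(\mathcal E_1+\mathcal E_2)+6Ldn\sqrt s.\tag{6}
$$

For a $d\times d$ matrix $H\succeq0$, put $f_e(H):=I(U;(A_e)_H)$. Using (6) with matrices supported on one block gives $|f_e(H)-f_{e+1}(H)|\le\varepsilon$. Consequently

$$
|f_e(H)-f_1(H)|\le L\varepsilon,\qquad|I(U;A_e)-I(U;A_1)|\le L\varepsilon.\tag{7}
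$$

The second bound follows from the first because $f_e(tI)\to I(U;A_e)$ as $t\to\infty$, by data processing and lower semicontinuity.

The blocks $A_e$ are independent. Hence $I(U;A)-\sum_eI(U;A_e)$ is their total correlation given $U$, that is, the average relative entropy between their conditional joint law and the product of its marginals. Passing the blocks through separate channels cannot increase this quantity. By (7),

$$
I(U;Y_6)-\sum_ef_e(G_e)\le I(U;A)-\sum_eI(U;A_e)\le\mathcal T+L^2\varepsilon .
$$

Total correlation is nonnegative, so we also have $I(U;Z)\ge\sum_ef_e(H_e)$. Using (7) twice more,

$$
I(U;Y_6)-I(U;Z)-\mathcal T\le\sum_e\big[f_1(G_e)-f_1(H_e)\big]+3L^2\varepsilon\le n\theta_0+3L^2\varepsilon .
$$

The last step is Lemma 2, with $U$ regarded as an auxiliary for $A_1$. By the choice of $w$ and $s$,

$$
3wL^2\varepsilon\le\tfrac12(\mathcal E_1+\mathcal E_2)+wn .
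$$

Substituting in (5) gives $\Psi(U)\le w(\theta_0+1)=\theta_1$. ∎

## VI. Proof of Theorem 1

A key rate depends on the worst receiver and the best eavesdropper, whereas (1) is a weighted sum. We add independent source components that let the sender equalize the terminals while leaving this sum almost unchanged.

### A. The Source

Take the data of Theorem 2. Rename its input $X_0$, let $d_0$ be its dimension, and put $c:=\sum_ic_i$. Define

$$
\gamma_j:=\frac{1-c_j}{c-c_j}\in(0,1),\qquad\text{so that}\qquad c_j+(c-c_j)\gamma_j=1.\tag{8}
$$

The sender observes $X=(X_0,S,T)$, with $S=(S_1,\dots,S_6)$. The new components $S_1,\dots,S_6,T$ are independent $\mathcal N(0,I_\ell)$ vectors, where $\ell$ is chosen in Section VI-C.

- Receiver $i$ observes $\bar Y_i:=(Y_i,\tilde S^{(i)},\tilde T)$.
- Here $\tilde S^{(i)}$ contains $S_i$ exactly and, for each $j\ne i$, a coordinatewise noisy version of $S_j$ with squared correlation $\gamma_j$.
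- The last component is $\tilde T:=T+\sqrt w\,N$, which has squared correlation $1/(1+w)$ with $T$.
- The eavesdroppers observe $Z_1:=Z$ and $Z_2:=\tilde T$.

### B. Converse

Fix a scheme and let $U:=(K,W)$. Write $\lesssim$ for an inequality that holds up to $o(\log|\mathcal K|)+O(1)$. By Fano's inequality,

$$
I(U;X)-I(U;\bar Y_i)\le H(U|\bar Y_i)\lesssim\log|\mathcal W|.\tag{9}
$$

Suppose that $Z_j$ is a degraded version of $\bar Y_i$, and couple them so that $X-\bar Y_i-Z_j$. Secrecy and Fano's inequality give

$$
\log|\mathcal K|\lesssim I(K;\bar Y_i|W,Z_j)\le I(U;\bar Y_i|Z_j)=I(U;\bar Y_i)-I(U;Z_j).\tag{10}
$$

This applies to $(i,j)=(1,1)$, and to $(i,2)$ for every $i$.

Put $c_1':=c_1-w$, and $c_i':=c_i$ for $i>1$. Add the inequalities (9) with weights $c_i'/(c-w)$, the inequalities (10) for $(i,2)$ with weights $c_i'(c-1-w)/(c-w)$, and (10) for $(1,1)$ with weight $w$. The result is

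$$
(c-1)\log|\mathcal K|-\log|\mathcal W|\lesssim F,
$$

$$
F:=\sum_ic_iI(U;\bar Y_i)-I(U;X)-(c-1-w)I(U;\tilde T)-wI(U;Z).
$$

We first eliminate $T$. Let $V:=(U,\tilde T)$ and $U^*:=(U,X_0,S)$. Independence of the components and the chain rule give

$$
\begin{aligned}
I(U;\bar Y_i)&=I(U;\tilde T)+I(V;Y_i,\tilde S^{(i)}),\\
I(U;X)&=I(U;\tilde T)+I(V;X_0,S)+I(U^*;T)-I(U^*;\tilde T),\\
I(U;\tilde T)-I(U;Z)&=I(U,Z;\tilde T)-I(V;Z)\le I(U^*;\tilde T)-I(V;Z).
\end{aligned}
$$

By Fact 2, $(1+w)I(U^*;\tilde T)\le I(U^*;T)$. Therefore

$$
F\le\sum_ic_iI(V;Y_i,\tilde S^{(i)})-I(V;X_0,S)-wI(V;Z).\tag{11}
$$

Next we eliminate $S$. With $V^*:=(V,X_0)$,

$$
I(V;Y_i,\tilde S^{(i)})\le I(V;Y_i)+I(V^*;\tilde S^{(i)}),\qquad I(V;X_0,S)=I(V;X_0)+I(V^*;S).
$$

Enumerate the scalar coordinates of $S$, over all $n$ letters, as $S[1],S[2],\dots$. Let $V_k:=(V^*,S[1],\dots,S[k-1])$. The chain rule, Fact 2 and (8) give

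$$
\sum_ic_iI(V^*;\tilde S^{(i)})\le\sum_k\sum_ic_iI(V_k;\tilde S^{(i)}[k])\le\sum_kI(V_k;S[k])=I(V^*;S).
$$

Thus (11) implies $F\le n\Psi(V)$. Here $V$ is an auxiliary for $X_0$, since $I(V;X_0)\le H(U)<\infty$. If $\mathsf M$ does not halt, we conclude that

$$
(c-1)R(r)-r\le\theta_1\qquad\text{for every }r.\tag{12}
$$

### C. Achievability

Fix an integer $b\ge d_0\log(1/\delta)$. Suppose that $\mathsf M$ halts, and let $U_0$ be the auxiliary from Theorem 2, of length $n$. Write $a_0,a_i,a_Z$ for its mutual informations per letter with $X_0,Y_i,Z$. Since $U_0$ is $\delta$-Gaussian, all these numbers lie in $[0,b]$. Put

$$
M:=\frac15\Big(7b-a_0+\sum_{i=1}^6a_i-wa_Z\Big)\in[b,3b],
$$

$$
x_j:=\frac{M-a_j}{1-\gamma_j}\quad(1\le j\le6),\qquad x_T:=(1+w)a_Z .
$$

Enlarge $U_0$ by independent scalar Gaussian descriptions of the coordinates of $S_j$ and $T$, using $x_j/\ell$ and $x_T/\ell$ nats per coordinate respectively. A description of total rate $x$ gives an observer with squared correlation $\gamma$ the information

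$$
-\frac\ell2\log\big(1-\gamma(1-e^{-2x/\ell})\big).\tag{13}
$$

As $\ell\to\infty$, this tends to $\gamma x$. The convergence is uniform for bounded $x$, at a computable rate.

In this limit both eavesdroppers have information $a_Z$. Every receiver has the same information

$$
J:=M+\sum_j\gamma_jx_j+a_Z .
$$

The rates in Fact 1 thus tend to

$$
R^*=J-a_Z,\qquad r^*=a_0+\sum_jx_j+x_T-J=7b .
$$

By (8), the weighted sum of the receivers' informations is $cJ=\sum_ic_ia_i+\sum_jx_j+ca_Z$. Hence

$$
(c-1)R^*-r^*=\sum_ic_ia_i-a_0-wa_Z=\Psi(U_0)\ge\theta_1+w.\tag{14}
$$

Let $\epsilon:=w/10$. Choose $\ell$ so that both rates are within $\epsilon/2$ of their limits, and so that

$$
I(X;Z_2)=\frac\ell2\log(1+1/w)\ge I(X;Z_1).\tag{15}
$$

The numbers $x_j,x_T$ have bounds depending only on $b$ and the weights. So $\ell$ can be computed without knowing $n$, $U_0$, or whether $\mathsf M$ halts.

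Now add independent noise of rational variance $\sigma^2>0$ to every noiseless observation of a receiver. This degrades the receivers, so (12) remains true. The conditional covariance of $X^n$ given the enlarged auxiliary is at least $\lambda I$, for a computable $\lambda>0$. A receiver with $k$ noiseless coordinates therefore loses at most $\frac k2\log(1+\sigma^2/\lambda)$ nats per letter. Choose $\sigma$ so that this loss is at most $\epsilon/2$.

Finally, take the noises of different terminals to be independent. This preserves the pairwise laws that determine $R(r)$, and makes the covariance matrix nonsingular. With $r:=7b+\epsilon$, Fact 1 and (14) give

$$
(c-1)R(r)-r\ge\theta_1+w-c\epsilon\ge\theta_1+w/2.\tag{16}
$$

### D. Completion of the Proof

Since $1<c-1<2$, the bounds (12) and (16) separate the two cases by at least $w/4$. Replace the source by $k\ge4\Delta/w$ independent copies, the rate by $kr$, and set $\theta:=k(\theta_1+r)/(c-1)$. The converse applies to blocks of $kn$ original letters, and the auxiliary can be repeated independently. This proves 1) and 2).

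For 3), note that $Z_2$ is still stochastically degraded with respect to every receiver. Thus (10) gives

$$
R(\infty)\le\min_iI(X;\bar Y_i)-I(X;Z_2).
$$

By (15), Fact 1 approaches this value when $U$ is $X$ plus Gaussian noise of vanishing variance. ∎

## VII. Discussion

Apart from the sums observed by receivers 3 and 4, every observation in the construction acts coordinate by coordinate, as in the product sources of [1]. Those two receivers tie the blocks together, so that one receiver and one eavesdropper can represent arbitrarily many.

We do not claim that six receivers are necessary. The case of one eavesdropper also remains open. In our proof the second eavesdropper absorbs the weight $c-1-w$, which allows $w$ to be small enough for Lemma 3.

Theorem 1 concerns algorithms that must work in all dimensions. It does not exhibit a single source whose capacity is an uncomputable real number. Nor does it settle the secret key per bit of communication, which has a closed form for one receiver and one eavesdropper [1]. That would require errors proportional to $I(U;X^n)$ in Lemmas 2 and 3, whereas ours are proportional to $n$.

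## Appendix A: Proof of Lemma 1

The argument is a quantitative form of the Gram matrix description of quantum correlations in [15].

Take the game of Fact 5, and let $g$ be the total number of questions. Let the index $v$ range over all pairs $(x,a)$ and $(y,b)$. For $C\succeq0$, let $E_v$ be the projection onto block $v$, and put $P_v:=C^{1/2}E_vC^{1/2}$. Then

$$
P_v\succeq0,\qquad\sum_vP_v=C,\qquad\operatorname{tr}(P_vP_{v'})=\|C_{vv'}\|^2 .
$$

With $P_x:=\sum_aP_{xa}$, $P_y:=\sum_bP_{yb}$ and $\bar C:=C/g$, define

$$
q(C):=20g^2\Big[\sum_x\|P_x-\bar C\|^2+\sum_y\|P_y-\bar C\|^2+\sum_{\text{losing}}\operatorname{tr}(P_{xa}P_{yb})\Big]-\|C\|^2 .\tag{17}
$$

Expanding the squares shows that $q$ has the required form, with integer coefficients.

*Suppose that $\mathsf M$ halts.* Let $V:\mathbb R^n\to\mathbb R^{dn}$ have blocks $g^{-1/2}\Pi_v$. Then $V^\top V=I$, so $C:=VV^\top$ is a projection of rank $n$, and $P_v=V\Pi_vV^\top/g$. The bracket in (17) vanishes, and $q(C)=-n$.

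*Suppose that $\mathsf M$ does not halt,* and let $C\ne0$. Choose matrices $M_{xa}\succeq0$ with

$$
\sum_aM_{xa}=I,\qquad P_{xa}=P_x^{1/2}M_{xa}P_x^{1/2}.
$$

They are obtained by conjugating with $P_x^{-1/2}$ on the range of $P_x$ and assigning its kernel to one answer. Choose $M_{yb}$ in the same way. For a square matrix $Q$, put

$$
|Q|_{xy}^2:=\sum_{(a,b):\ (x,y,a,b)\text{ losing}}\operatorname{tr}(Q^\top M_{xa}QM_{yb}).
$$

This defines a seminorm satisfying $|Q|_{xy}\le\|Q\|$.

Consider the strategy with these measurements and the bipartite state whose coefficient matrix is $\bar C/\|\bar C\|$. On questions $(x,y)$ it loses with probability $|\bar C|_{xy}^2/\|\bar C\|^2$. By Fact 5, some pair $(x,y)$ satisfies $|\bar C|_{xy}^2\ge\frac12\|\bar C\|^2$.

For this pair let $Q:=P_x^{1/2}P_y^{1/2}$. Then

$$
|Q|_{xy}^2=\sum_{(a,b):\ (x,y,a,b)\text{ losing}}\operatorname{tr}(P_{xa}P_{yb}).
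$$

Let $u_i$ and $v_j$ be orthonormal eigenbases of $P_x$ and $P_y$, with eigenvalues $\alpha_i$ and $\beta_j$. We have

$$
u_i^\top(Q-P_x)v_j=\sqrt{\alpha_i}\big(\sqrt{\beta_j}-\sqrt{\alpha_i}\big)u_i^\top v_j,\qquad
u_i^\top(P_y-P_x)v_j=(\beta_j-\alpha_i)u_i^\top v_j .
$$

Comparing these entries gives $\|Q-P_x\|\le\|P_y-P_x\|$. Hence

$$
\|Q-\bar C\|^2\le\big(2\|P_x-\bar C\|+\|P_y-\bar C\|\big)^2\le5\big(\|P_x-\bar C\|^2+\|P_y-\bar C\|^2\big).
$$

The triangle inequality for the seminorm now gives

$$
\tfrac12\|\bar C\|^2\le2|Q|_{xy}^2+10\big(\|P_x-\bar C\|^2+\|P_y-\bar C\|^2\big).
$$

Every term in the bracket of (17) is nonnegative, so the bracket is at least $\|\bar C\|^2/20$. Thus $q(C)\ge0$. ∎

## Appendix B: Proof of Lemma 3

*Step 1: an entropy power inequality for dependent vectors.* Fix $0<\lambda<1$. Let $v:=(\sqrt\lambda,\sqrt{1-\lambda})^\top$ and $\Sigma:=I-svv^\top$. Then

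$$
\Sigma^{-1}=e_1e_1^\top+e_2e_2^\top+\frac s{1-s}vv^\top .
$$

Normalize $\Sigma^{1/2}e_1$, $\Sigma^{1/2}e_2$ and $\Sigma^{1/2}v$ to unit length. Their squared lengths were $1-s\lambda$, $1-s(1-\lambda)$ and $1-s$. The normalized vectors satisfy the hypothesis of Fact 4, with weights $1-s\lambda$, $1-s(1-\lambda)$ and $s$.

Apply Fact 4 to $(\Sigma^{-1/2}\otimes I_m)(A,B)$. With $k(x):=(1-x)\log(1-x)$, it reads

$$
\begin{aligned}
h(A,B)\le{}&(1-s\lambda)h(A)+\big(1-s(1-\lambda)\big)h(B)+s\,h\big(\sqrt\lambda A+\sqrt{1-\lambda}B\big)\\
&+\frac m2\big[k(s)-k(s\lambda)-k(s(1-\lambda))\big].
\end{aligned}
$$

Since $-x\le k(x)\le-x+x^2$, the last bracket is at most $s^2$. Therefore

$$
I(A;B)+s\Big[h\big(\sqrt\lambda A+\sqrt{1-\lambda}B\big)-\lambda h(A)-(1-\lambda)h(B)\Big]\ge-\frac{ms^2}2.\tag{18}
$$

Taking $\lambda=\frac12$ gives

$$
\mathcal E(A,B)\ge-ms^2/2.\tag{19}
$$

*Step 2: comparison of the two entropies.* Apply (18) to $A/\sqrt{2\lambda}$ and $B/\sqrt{2(1-\lambda)}$, with $\lambda=(1\pm\sqrt s)/2$. For either sign,

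$$
\lambda\log(2\lambda)+(1-\lambda)\log\big(2(1-\lambda)\big)\le s .
$$

Choosing the sign of $h(A)-h(B)$, we obtain

$$
\mathcal E(A,B)\ge\tfrac12s^{3/2}|h(A)-h(B)|-ms^2.\tag{20}
$$

*Step 3: passage through a channel.* Generate $A_H$ and $B_H$ with independent noises. Put $O:=(A_H,B_H)$ and $S:=(A+B)/\sqrt2$. Then $S_H:=(A_H+B_H)/\sqrt2$ is the output of the same channel with input $S$.

Let $h_0$ be the entropy of $\mathcal N(0,I_m)$. For each $\xi\in\{A,B,S\}$,

$$
h(\xi)+h_0=h(\xi,\xi_H)\ge h(\xi_H)+h(\xi|O).
$$

For the pair we have the identity $h(A,B)+2h_0=h(O)+h(A,B|O)$. The positive weights in $\mathcal E$ sum to $2$, so $h_0$ cancels and

$$
\mathcal E(A,B)\ge\mathcal E(A_H,B_H)+\mathcal E(A,B|O).
$$

The last term is the average of $\mathcal E$ over the conditional laws given $O$. Bound it by (19), and bound $\mathcal E(A_H,B_H)$ by (20). This gives

$$
\mathcal E(A,B)\ge\tfrac12s^{3/2}|h(A_H)-h(B_H)|-\tfrac32ms^2,
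$$

which is the claim. ∎
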